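# A product law for quantum and classical samples in Monte Carlo estimation of bounded losses and gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep learning solvers for high-dimensional partial differential equations rely on Monte Carlo averages. Quantum-accelerated Monte Carlo needs quadratically fewer samples, but moves all of them onto the quantum computer. In this work, we show that quantum and classical samples can be made to multiply. For a payoff bounded by one and computed from $m$ uniformly random bits, $q$ coherent evaluations and $c\ge q$ classical evaluations give the mean with error $O(1/\sqrt{qc})$. The quantum computer uses only $q\,\mathrm{poly}(m,\log c)$ further gates. It outputs a short description of the classical sample points together with an estimate of their sampling error. Up to logarithmic factors, a bounded fourth moment suffices. For a gradient with $n$ bounded entries and $n\le q\le c$, coherent forward passes and classical backpropagation give error $\tilde O(\sqrt{n/(qc)})$ in the maximum norm. We prove black-box lower bounds for adaptive hybrid algorithms which match the first rate up to a constant and the second up to logarithmic factors.

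## I. Introduction

Nonlinear partial differential equations (PDEs) in finance, control and physics often have too many variables to be solved on a grid. The deep learning method of Han, Jentzen and E [2] replaces the grid by random paths. Its loss function and gradient are then Monte Carlo (MC) averages, and error $\epsilon$ costs order $\epsilon^{-2}$ simulated paths.

Quantum-accelerated MC (QAMC) needs only order $\epsilon^{-1}$ paths [3–5], which is optimal [6]. However, every path must be simulated coherently. On error-corrected hardware this is so expensive that quadratic speedups are expected to pay off only in very long computations [7].

Mouton, Reiter, Chen and Rebentrost [1] studied QAMC for the method of [2] and met a second obstacle. Classical backpropagation estimates all entries of the gradient from the same samples, whereas their quantum estimators pay polynomially in the number of entries. To keep both advantages they tried a mixed scheme, with quantum inputs and classically sampled directions, but its cost scaled as $\epsilon^{-3}$. This raises a basic question. Given $q$ coherent evaluations and a much larger number $c$ of classical ones, can the two together beat the better of the two alone?

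In this work, we answer this question for payoffs computed from uniformly random bits. Throughout the following list, $1\le q\le c$.

- For a payoff in $[-1,1]$, the optimal error is $\Theta(1/\sqrt{qc})$. The upper bound extends, up to logarithms, to payoffs with fourth moment at most one.
- For a gradient in $[-1,1]^n$ and $q\ge n$, the optimal error is $\tilde\Theta(\sqrt{n/(qc)})$. Backpropagation is needed only on the classical computer.
- If the directions of the coherent forward passes must be classical and $q\ge n^{3/2}$, error $\tilde O(n^{3/4}/\sqrt{qc})$ is achievable.

Used separately, the two machines are worth $\max(c,q^2)$ samples. Together they are worth $qc$. For example, $q\sim\epsilon^{-2/3}$ and $c\sim\epsilon^{-4/3}$ suffice, although each budget is polynomially too small on its own. The size of the quantum circuit depends on $c$ only polylogarithmically, so the gain persists however large the classical computer is.

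The idea is to let the quantum computer estimate the error that the classical computer is about to make. We describe a huge batch of sample points by a short seed and hold the seed in superposition. The sampling error of the batch is then an observable, which we measure accurately without evaluating the batch. The classical computer evaluates the batch and subtracts the reported error.

Section II constructs the required circuit, and Section III turns it into estimators. Section IV proves the lower bound. Section V returns to the PDE solver, and Section VI discusses limitations. The appendices contain the computational model and the known results we use.

### A. Notation

For $h:\{0,1\}^m\to\mathbb R$, we write $\bar h$ and $\mathrm{sd}(h)$ for its mean and standard deviation under the uniform distribution, and $\|h\|_\infty$ for its largest absolute value. We always take $2^m>c$, appending unused bits if necessary. An estimate *has error $\epsilon$* if it is within $\epsilon$ in the maximum norm with probability at least $0.99$. In our results, $\tilde O$ hides factors polylogarithmic in $q$ and $n$, but not in $c$.

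### B. Monte Carlo Estimation in the Deep Learning Method

The method of [2] treats equations of the form
$$\partial_tu+\tfrac12\mathrm{Tr}(\sigma\sigma^\top\mathrm{Hess}\,u)+\mu\cdot\nabla u+f(t,x,u,\sigma^\top\nabla u)=0,\qquad u(T,\cdot)=g,$$
in $d$ dimensions. It simulates the associated diffusion $\hat X$ over $N$ time steps. Along the path it propagates a value $\hat u$, using neural networks with parameters $\theta$ in place of $\sigma^\top\nabla u$. The loss is the mean of the payoff $f_p=|g(\hat X_{t_N})-\hat u_{t_N}|^2$.

On a computer, the Brownian increments are generated from a string $x$ of uniform bits. Both tasks of interest therefore ask for the mean $\bar F$ of a function $F:\{0,1\}^m\to\mathbb R^n$, namely $F=f_p$ or $F=\nabla_\theta f_p$.

### C. Related Work: Hybrid Quantum-Classical Estimation

With coherent evaluations alone, Cornelissen, Hamoudi and Jerbi [8] obtain error $\tilde O(\sqrt n/q)$ for vectors in $[-1,1]^n$. This is the case $c=q$ of our rate. Our direction register and clipping step follow their use of Jordan's gradient algorithm [9].

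Rosmanis [10] studied separate quantum and classical budgets and proved that search admits no nontrivial trade-off. Hamoudi, Liu and Sinha [11] determined the trade-off for collision finding, and [12] gives a general lower bound for such algorithms. A different line of work combines many short coherent runs [13,14], which still takes $\Omega(1/\epsilon)$ coherent evaluations in total. For bounded scalar means with $q\le c$, we know of no earlier worst-case rate better than $\min(1/q,1/\sqrt c)$.

Our circuit decodes in the Fourier basis, an idea from Regev [15], Yamakawa and Zhandry [16], and decoded quantum interferometry (DQI) [17]. DQI prepares low-degree polynomials of a sum taken along a Reed–Solomon codeword, in order to make that sum large. The scale $\sqrt{kb}$ below appears there and in van Dam's oracle interrogation [18]. We instead block-encode such a sum with a constant number of evaluations, measure it, and use the outcome to correct a classical average. A physical analogue is the use of weak squeezed light to reduce the shot noise of a bright beam [19].

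## II. Computing with the Sampling Error of a Large Batch

**Setting** – Let $k$ and $b<2^m$ be powers of two. Identify $\{0,1\}^m$ with the field $\mathbb F$ of size $2^m$, and let $\gamma_j$ be the element with binary expansion $j$. A seed $s\in\mathbb F^{2k+2}$ describes the batch
$$x_j(s)=\sum_{t=0}^{2k+1}s_t\gamma_j^t,\qquad j=1,\dots,b.$$
For a uniform seed, these points are uniform and pairwise independent. The sampling error of $h$ on the batch is
$$Z_h(s)=\sum_{j=1}^b\big(h(x_j(s))-\bar h\big),\qquad\text{with}\qquad \mathbb E_sZ_h^2=b\,\mathrm{sd}(h)^2.\tag{1}$$
We regard $Z_h=\sum_jM_j$ as a diagonal operator on the seed register, where $M_j$ multiplies by the $j$th summand. Let $|\Omega\rangle$ be the uniform superposition of seeds. Our goal is to prepare $e^{iZ_h}|\Omega\rangle$ with far fewer than $b$ evaluations.

For $\xi\in\mathbb F^b$, let $|\xi|$ count its nonzero entries. With $\mathrm{tr}:\mathbb F\to\mathbb F_2$ the field trace, put
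$$|\chi_\xi\rangle=|\mathbb F|^{-(k+1)}\sum_s(-1)^{\mathrm{tr}\sum_j\xi_jx_j(s)}|s\rangle .$$
This is the Fourier basis state whose frequency is the syndrome $(\sum_j\xi_j\gamma_j^t)_{0\le t\le2k+1}$. In particular, $|\chi_0\rangle=|\Omega\rangle$. By the Vandermonde determinant, the vectors with $|\xi|\le k+1$ have distinct syndromes, so their states are orthonormal.

Let $\Pi$ project onto the span of the states with $|\xi|\le k$. Let $N_j$ project onto the span of those with $|\xi|\le k+1$ and $\xi_j\neq0$, and put $N_j'=1-N_j$. These projectors commute and satisfy
$$\sum_jN_j\le\min(k+1,b),\qquad\sum_jN_j\Pi\le k.\tag{2}$$
The Fourier expansion $h(x)-\bar h=\sum_{z\ne0}\hat h(z)(-1)^{\mathrm{tr}(zx)}$ gives
$$M_j|\chi_\xi\rangle=\sum_{z\neq0}\hat h(z)\,|\chi_{\xi+ze_j}\rangle.\tag{3}$$

**Norm bound** – By (3), $M_j$ maps the basis states in the range of $N_j'\Pi$ to mutually orthogonal vectors of length $\mathrm{sd}(h)$ in the range of $N_j$. Hence $N_j'M_jN_j'\Pi=0$ and $\|M_jN_j'\Pi\|\le\mathrm{sd}(h)$. Moreover, $M_j$ maps the range of $N_j\Pi$ into that of $\Pi$. Taking adjoints therefore gives $\|N_j'M_jN_j\Pi\|\le\mathrm{sd}(h)$. We obtain
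$$Z_h\Pi=\sum_j\big(N_jM_jN_j'+N_j'M_jN_j+N_jM_jN_j\big)\Pi,\tag{4}$$
and for unit vectors $\phi,\psi$,
$$|\langle\phi|Z_h\Pi|\psi\rangle|\le\mathrm{sd}(h)\sum_j\big(\|N_j\phi\|+\|N_j\Pi\psi\|\big)+2\|h\|_\infty\sum_j\|N_j\phi\|\,\|N_j\Pi\psi\|.$$
The Cauchy–Schwarz inequality and (2) yield
$$\|Z_h\Pi\|\le3\sqrt{kb}\,\mathrm{sd}(h)+3\sqrt{k\min(k,b)}\,\|h\|_\infty\le6\sqrt{kb}\,\|h\|_\infty.\tag{5}$$

**Quantum Circuit** – Suppose that $h/H$ is a fixed-point function with values in $[-1,1]$. Introduce an index register, let $M=\sum_j|j\rangle\langle j|\otimes M_j$, and define
$$V_0=\frac1{\sqrt b}\sum_j|j\rangle\otimes\Pi,\qquad V_1=\frac1{\sqrt k}\sum_j|j\rangle\otimes N_j\Pi,\qquad V_2=\frac1{\sqrt b}\sum_j|j\rangle\otimes N_j'\Pi.$$
Merging the first and third terms of (4) gives
$$\Pi Z_h\Pi=\sqrt{kb}\,\big(V_1^\dagger MV_0+V_2^\dagger MV_1\big).\tag{6}$$
We block-encode each factor exactly.

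The maps $V_i$ need no evaluations. Hadamard gates on the seed register reveal the syndrome, in the basis dual under the trace. Using Lemma 3, reversibly compute the sorted support of $\xi$, and raise a flag if no $\xi$ with $|\xi|\le k$ has this syndrome. Then proceed as follows.

- For $V_0$, prepare a uniform superposition of $j$.
- For $V_2$, do the same and raise another flag if $\xi_j\ne0$.
- For $V_1$, prepare a uniform superposition of $l\in\{1,\dots,k\}$, and raise another flag if $l>|\xi|$. Otherwise write the $l$th support position $j$ into the index register, and erase $l$ by computing the rank of $j$ in the support.

Finally, uncompute the support and undo the Hadamard gates. The block in which all flags and work registers are zero is $V_i$.

For $M$, prepare a uniform superposition of a fresh $x'\in\mathbb F$ and compute
$$y=\frac{h(x_j(s))-h(x')}{2H}\in[-1,1].$$
Suppose these values are multiples of $2^{-w}$. Prepare a uniform superposition of the odd multiples $y'$ of $2^{-w-1}$ in $(-1,1)$, and apply the sign of $y-y'$ as a phase. Uncompute $y$ and undo both superpositions. The sign averages to $y$, and $h(x')$ averages to $\bar h$. The resulting block is therefore $M/(2H)$.

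Multiply these encodings, with separate ancillas, and average the two terms of (6) using one more qubit. This encodes $\Pi Z_h\Pi/(4\sqrt{kb}\,H)$ with $O(1)$ evaluations of $h$ and $\mathrm{poly}(k,m)$ gates. Lemma 1 then implements $e^{i\Pi Z_h\Pi}$. The construction is unchanged if $h$ depends on a control register.

**Error Analysis** – By (3), each application of $Z_h$ raises $|\xi|$ by at most one. Hence $Z_h^l|\Omega\rangle=(\Pi Z_h\Pi)^l|\Omega\rangle$ for $l\le k$. For real $y$ we have $|e^{iy}-\sum_{l<k}(iy)^l/l!|\le|y|^k/k!$. By the spectral theorem, $e^{iZ_h}|\Omega\rangle$ and $e^{i\Pi Z_h\Pi}|\Omega\rangle$ are thus both within
$$\frac{\|Z_h^k|\Omega\rangle\|}{k!}\le\Big(\frac{e\,\|Z_h\Pi\|}{k}\Big)^k$$
of the same vector. We have shown the following.

**Result 1 (Phase of the Sampling Error).** *Let $h/H$ be a fixed-point function with values in $[-1,1]$, possibly depending on a control register. Then $e^{i\Pi Z_h\Pi}$ can be applied with error $\delta<1/2$ using $O(\sqrt{kb}\,H+\log(1/\delta))$ evaluations of $h$. The circuit uses $\mathrm{poly}(k,m)$ qubits and $\mathrm{poly}(k,m)$ further gates per evaluation. If $\|Z_h\Pi\|\le k/6$, then*
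$$\big\|e^{iZ_h}|\Omega\rangle-e^{i\Pi Z_h\Pi}|\Omega\rangle\big\|\le2^{1-k}.$$

## III. Hybrid Monte Carlo Methods

### A. Reading Out the Sampling Error

Let every entry of $F:\{0,1\}^m\to\mathbb R^n$ have variance at most one. We use $L\le c$ batches, whose size $b$ is the power of two with $c/2<Lb\le c$. Fix a power of two $R$, which will be the factor by which the error shrinks. Put
$$\lambda=\frac1{20\sqrt c},\qquad h_v=\lambda\,v\cdot F,\qquad v\in\Big\{-\tfrac{R-1}2,\,-\tfrac{R-3}2,\dots,\tfrac{R-1}2\Big\}^n.$$

Prepare a direction register in the uniform superposition of $v$. For each of $L$ seed registers in turn, we aim to apply
$$|v\rangle|\Omega\rangle\mapsto|v\rangle\,e^{iZ_{h_v}}|\Omega\rangle.\tag{7}$$
Let $\mathbf s$ be the list of seeds, and let $D(\mathbf s)=\sum_x(F(x)-\bar F)$, summed over all $Lb$ points. The ideal final state is proportional to
$$\sum_{\mathbf s}|\mathbf s\rangle\bigotimes_{a=1}^n\sum_{v_a}e^{i\lambda v_aD_a(\mathbf s)}|v_a\rangle.\tag{8}$$
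Measure the seeds. Apply phase estimation to each $v_a$, obtaining an estimate $\hat\varphi_a\in[-1/2,1/2)$ of $\varphi_a=\lambda D_a/2\pi$. Send $\mathbf s$ and $\hat D=2\pi\hat\varphi/\lambda$ to the classical computer, which outputs
$$\hat F=\frac1{Lb}\Big(\sum_xF(x)-\hat D\Big)=\bar F+\frac{D-\hat D}{Lb}.$$

In (8) the seeds are uniform, so $\mathbb ED_a^2\le c$. By Chebyshev's inequality, $|\varphi_a|\le1/4$ except with probability $0.002$. By Lemma 2, $\hat\varphi_a$ is within $251/R$ of $\varphi_a$ modulo one, except with probability $0.002$. When $|\varphi_a|\le1/4$, the ordinary distance is at most three times the distance modulo one. Consequently, if (8) is prepared with error at most $0.005$, then for each $a$,
$$|\hat F_a-\bar F_a|=O\Big(\frac1{R\sqrt c}\Big)\qquad\text{with probability at least }0.99.\tag{9}$$

A seed register is never touched again after its step (7). It can therefore be measured at once, and its qubits and ancillas reset for the next batch.

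### B. Estimating the Loss Function

Let $n=1$. Suppose that $|F|\le B$ and $\mathrm{sd}(F)\le\varsigma$, where $0<\varsigma\le1$ and $B\ge1$ is a power of two with $RB\le\sqrt c$. Take $k$ to be the least power of two with $k\ge2\log_2R+12$, and set
$$L=\lceil R^2\varsigma^2/k\rceil\le R^2\le c,\qquad H=\lambda RB/2\le1/40.$$
Then $\|h_v\|_\infty\le H$ and $\sqrt b\,\mathrm{sd}(h_v)\le R\varsigma/(40\sqrt L)\le\sqrt k/40$. So (5) gives $\|Z_{h_v}\Pi\|\le6k/40<k/6$.

Apply Result 1 to each batch with $\delta=2^{-k}$. This prepares (8) with error at most $3L2^{-k}<0.001$, so (9) holds. Since $kL\le R^2\varsigma^2+k$, the number of coherent evaluations is
$$O\big(\sqrt{kL}\,RB+kL\big)=O\big(R^2\varsigma B+RB\sqrt{\log 2R}\big).\tag{10}$$

**Bounded payoffs** – For $B=\varsigma=1$, the count (10) is $O(R^2)$. We can thus choose $R=\Theta(\sqrt q)$ with $R^2\le q\le c$, and (9) becomes $O(1/\sqrt{qc})$. If $q$ is below the constant needed for this choice, plain MC already has this error.

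**Unbounded payoffs** – Now assume only $\mathbb EF^4\le1$. We use several runs, each with a classical budget $c_0\ge R^2$. Let $B_*$ be the largest power of two not exceeding $\min(R,\sqrt{c_0}/R)$. Split $F$ into the part where $|F|\le1$, the parts where $B/2<|F|\le B$ for $B=2,4,\dots,B_*$, and the tail where $|F|>B_*$.

The first part is a bounded payoff. The part at level $B$ has standard deviation at most $2/B$, so (10) is $\tilde O(R^2)$ and its error is $O(1/(R\sqrt{c_0}))$.

The tail has standard deviation at most $1/B_*$. If $B_*=R$, plain MC estimates it with the same error. Otherwise $B_*\ge\sqrt{c_0}/(2R)$, and Lemma 4 with $\tilde O(R^2)$ evaluations has error $1/(B_*R^2)\le2/(R\sqrt{c_0})$.

There are $O(\log2R)$ parts. Taking the median of $O(\log 2R)$ runs for each makes all estimates succeed together with probability $0.99$. We can therefore afford $R^2=q/\mathrm{polylog}(q)$ and $c_0=c/\mathrm{polylog}(q)$, with $R^2\le c_0$. Since $k=O(m)$, we arrive at our main upper bound.

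**Result 2 (Hybrid Estimation of a Mean).** *Let $1\le q\le c<2^m$ and $F:\{0,1\}^m\to\mathbb R$. With $q$ coherent evaluations followed by $c$ classical evaluations, $\bar F$ can be estimated with error*

- *$O(1/\sqrt{qc})$, if $|F|\le1$;*
- *$\tilde O(1/\sqrt{qc})$, if $\mathbb EF^4\le1$.*

*Apart from the evaluations, the quantum computer uses $q\,\mathrm{poly}(m)$ gates and $\mathrm{poly}(m)$ qubits, and the classical computer uses $c\,\mathrm{poly}(m)$ operations. The only communication is one classical message from the quantum computer.*

A variance bound alone cannot suffice. For a string $y\in\{0,1\}^K$ of weight zero or one, the payoff $\sqrt K\,y_x$ has variance at most one and mean $0$ or $K^{-1/2}$. By Theorem 3 of [10], distinguishing these cases with probability $0.99$, with the order of evaluations fixed, requires $c+4q\sqrt K\ge0.6K$.

### C. Estimating the Gradient with Forward Passes

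Let $F$ take values in $[-1,1]^n$. A classical evaluation returns all of $F(x)$, as backpropagation does. A coherent evaluation returns only $v\cdot F(x)$, as forward mode differentiation does. Following [1], we consider two options: $v$ is held in a quantum register, or $v$ is classical.

Put $\ell=\lceil4\log_2(nR)\rceil+30$ and $L=R^2$, so that $\sqrt b\,\lambda R\le1/20$. Choose powers of two
$$k\in[16n\ell,\,32n\ell),\qquad B\in[R\sqrt{n\ell},\,2R\sqrt{n\ell}).$$

**Error Analysis** – Fix $\tau\in[0,1]^n$. Let $g_v=\lambda\sum_a\tau_av_aF_a$, and let $\tilde g_v$ be $g_v$ clipped to $[-\lambda B,\lambda B]$. For each $x$, Hoeffding's inequality over $v$ gives
$$\mathbb E_v\big(g_v(x)-\tilde g_v(x)\big)^2\le\lambda^2\int_B^\infty4t\,e^{-2t^2/(nR^2)}\,dt\le\lambda^2nR^2e^{-2\ell}.$$
By (1) and $|e^{iy}-e^{iy'}|\le|y-y'|$, it follows that
$$\mathbb E_v\big\|(e^{iZ_{g_v}}-e^{iZ_{\tilde g_v}})|\Omega\rangle\big\|^2\le ne^{-2\ell}/400.$$
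By (5), $\|Z_{\tilde g_v}\Pi\|\le0.6\sqrt{kn\ell}<k/6$. Result 1 therefore gives
$$\Big(\mathbb E_v\big\|e^{iZ_{g_v}}|\Omega\rangle-e^{i\Pi Z_{\tilde g_v}\Pi}|\Omega\rangle\big\|^2\Big)^{1/2}\le\eta:=\sqrt n\,2^{-\ell}.\tag{11}$$
Our operations are controlled on $v$, which is uniform in every ideal intermediate state. Root mean squares over $v$ are thus the errors of the full state, and they add over the steps.

**First option** – Take $\tau=(1,\dots,1)$, and apply $e^{i\Pi Z_{\tilde g_v}\Pi}$ to each batch with $H=\lambda B$ and $\delta=2^{-\ell}$. This prepares (8) with error $R^2(\eta+\delta)<0.001$. It uses $O(kL)=O(n\ell R^2)$ coherent evaluations.

**Second option** – Write $Z^{(a)}=Z_{\lambda v_aF_a}$. On each batch, apply $e^{i\Pi Z^{(a)}\Pi}$ for $a=1,\dots,n$ in turn. Step $a$ needs only the classical direction $e_a$, because the multiplication by $v_a$ takes place outside the evaluation. With $H=\lambda R/2$ we have $\sqrt{kb}\,H\le\sqrt k/40$. Each step therefore costs $O(\sqrt k+\ell)$ evaluations at $\delta=2^{-\ell}$, for a total of $\tilde O(n^{3/2}R^2)$.

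To bound the error, let $\phi(t)$ be the ideal state during step $a$, which corresponds to $\tau=(1,\dots,1,t,0,\dots,0)$. The second vector in (11) lies in the range of $\Pi$, so $\|(1-\Pi)\phi(t)\|\le\eta$. Moreover,
$$\frac d{dt}\Pi\phi=i\,\Pi Z^{(a)}\Pi\phi+i\,\Pi Z^{(a)}(1-\Pi)\phi,$$
and $\|\Pi Z^{(a)}\|\le\sqrt k$ by (5). Variation of constants gives
$$\big\|e^{i\Pi Z^{(a)}\Pi}\phi(0)-\phi(1)\big\|\le(2+\sqrt k)\eta\le7n\sqrt\ell\,2^{-\ell}.$$
Over all $nR^2$ steps, the error is at most $7n^2R^22^{-\ell/2}+nR^2\delta<0.001$.

In both options, (9) holds for each entry. The entrywise median of $O(\log2n)$ runs, which share the budgets equally, is accurate in all entries at once. Choose $R$ as large as $q$ permits. The condition $q\le c$ ensures that each run has at least $L$ classical evaluations. If not even $R=1$ is affordable, plain MC has error $O(\sqrt{\log(2n)/c})$, which is within the bounds below.

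**Result 3 (Hybrid Estimation of a Gradient).** *Let $F:\{0,1\}^m\to[-1,1]^n$ and $q\le c<2^m$. With $q$ coherent evaluations of $v\cdot F(x)$ followed by $c$ classical evaluations of $F(x)$, the mean $\bar F$ can be estimated with error*

- *$\tilde O(\sqrt{n/(qc)})$, if $v$ is quantum and $q\ge n$;*
- *$\tilde O(n^{3/4}/\sqrt{qc})$, if $v$ is classical and $q\ge n^{3/2}$.*

*Apart from the evaluations, the quantum computer uses $q\,\mathrm{poly}(n,m)$ gates and $\mathrm{poly}(n,m)$ qubits.*

## IV. Limits of Hybrid Monte Carlo Methods

We now allow the two kinds of evaluation to be interleaved adaptively, and both may return the whole vector $F(x)$. We will show that the likelihood of any outcome cannot be sharply peaked as a function of the unknown mean.

**Setting** – First let $n\le q+c$ be a power of two, and let $W_1,\dots,W_n\in\{\pm1\}^n$ be the rows of a Hadamard matrix. Write $x=(a,i)$, with $a\le n$ and $i\le K=2^m/n$. Draw $p$ uniformly from $[1/4,3/4]^n$, draw independent bits $y_{a,i}$ with means $p_a$, and set
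$$F(a,i)=(2y_{a,i}-1)W_a.$$
If $\bar y_a$ is the mean of block $a$, then $W_a\cdot\bar F=2\bar y_a-1$. An estimate with $\|\hat F-\bar F\|_\infty\le\epsilon$ thus gives numbers $\hat p_a=(1+W_a\cdot\hat F)/2$ with
$$\|\hat p-\bar y\|_2\le n\epsilon/2.\tag{12}$$

**Form of the likelihood** – Let $o$ be a complete record of a run. It includes all classical evaluations, all intermediate measurements, and a final measurement of every qubit. Each matrix entry of a coherent evaluation is affine in one bit of $y$. As in the polynomial method [20], the probability of $o$ is therefore zero if $y$ contradicts its classical evaluations, and otherwise equals $|A_o(y)|^2$. Here $A_o$ is a multilinear polynomial of degree at most $q$ in the remaining bits.

Expand $A_o$ around the point $y_{a,i}=p_a$. Products of distinct centred bits are orthogonal, so
$$\mathbb E_y|A_o(y)|^2=\sum_{|S|\le q}|\partial_SA_o(p)|^2\prod_{(a,i)\in S}p_a(1-p_a).$$
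Each classically evaluated bit contributes another factor $p_a$ or $1-p_a$. For every $p\in[0,1]^n$, the probability $P_o(p)$ is thus a sum of terms
$$\Phi(p)=Q(p)^2\prod_ap_a^{\alpha_a}(1-p_a)^{\beta_a},\qquad\deg Q\le q,\qquad\sum_a(\alpha_a+\beta_a)\le c+2q,\tag{13}$$
with real polynomials $Q$ and nonnegative integer exponents.

**One variable** – Let $\omega(t)=t^\alpha(1-t)^\beta$ and $\nu=\alpha+\beta$. The orthonormal polynomials $\pi_l$ for this weight on $[0,1]$ satisfy the Jacobi equation [21],
$$-\big(t(1-t)\omega\pi_l'\big)'=l(l+\nu+1)\,\omega\pi_l.$$
Hence $\int t(1-t)\omega Q'^2\le(J-1)(J+\nu)\int\omega Q^2$ whenever $\deg Q<J$.

Put $G=Q\sqrt\omega$ and $\zeta=t(1-t)\omega'/\omega=\alpha-\nu t$. The product $\zeta\omega$ vanishes at both endpoints, and $\zeta\omega'\ge0$. Integrating the cross term by parts gives
$$\int t(1-t)G'^2=\int t(1-t)\omega Q'^2+\frac\nu2\int\omega Q^2-\frac14\int\zeta\omega'Q^2\le J(J+\nu)\int G^2.$$
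On $I=[1/4,3/4]$ we have $t(1-t)\ge3/16$, so
$$\max_IG^2\le2\int_IG^2+2\int_I|GG'|\le7\sqrt{J(J+\nu)}\int_0^1G^2.$$
For fixed $t\in I$, choosing $Q=\sum_{l<J}\pi_l(t)\pi_l$ shows that $\sum_{l<J}\pi_l(t)^2\omega(t)\le7\sqrt{J(J+\nu)}$. Applying this with $J,2J,3J,\dots$ yields
$$\sum_{l\ge0}e^{-l/J}\pi_l(t)^2\omega(t)\le7\sqrt{J(J+\nu)}\sum_{i\ge1}ie^{1-i}\le18\sqrt{J(J+\nu)}.\tag{14}$$

**Many variables** – Expand the polynomial in (13) in products of the orthonormal polynomials $\pi_{a,l}$ for the weights $\omega_a$. Take $J=\lfloor q/n\rfloor+1$. For $p\in I^n$, the Cauchy–Schwarz inequality and (14) give
$$\Phi(p)\le\Big(\int\Phi\Big)\sum_{l_1+\dots+l_n\le q}\prod_a\pi_{a,l_a}(p_a)^2\omega_a(p_a)\le\Big(\int\Phi\Big)\,e^{q/J}\prod_a18\sqrt{J(J+\nu_a)}.$$
Now use $q/J\le n$ and the inequality of arithmetic and geometric means. Summing over the terms of $P_o$, we obtain
$$\max_{I^n}P_o\le\Gamma^n\int_{[0,1]^n}P_o,\qquad\Gamma=85\sqrt{\Big(1+\frac qn\Big)\Big(1+\frac{q+c}n\Big)}.\tag{15}$$

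**Error Analysis** – Let $r=1/(40\Gamma)$. A ball of radius $r\sqrt n$ has volume at most $(5r)^n$. The density of $p$ is $2^n$, the estimate $\hat p$ is determined by $o$, and $\sum_oP_o=1$. Thus (15) implies
$$\Pr\big[\|\hat p-p\|_2\le r\sqrt n\big]\le(10r\Gamma)^n\le1/4.$$
On the other hand, $\mathbb E\|\bar y-p\|_2^2\le n/(4K)$. If $K\ge3/r^2$, then $\|\bar y-p\|_2\le r\sqrt n/2$ with probability at least $2/3$. By (12), an algorithm with error $\epsilon\le r/\sqrt n$ would make the probability above at least $0.99-1/3$, a contradiction. Hence
$$\epsilon>\frac1{3400}\sqrt{\frac n{(n+q)(n+q+c)}}.$$

For general $n$, use only the first $n'$ entries, where $n'$ is the largest power of two not exceeding $\min(n,q+c)$. Then $n'/(n'+q)\ge n/(4(n+q))$ and $n'+q+c\le2(q+c)$. The condition on $K$ holds once $2^m\ge C(q+c)^3$, for an absolute constant $C$.

**Result 4 (Lower Bound for Hybrid Estimation).** *Let $q+c\ge1$ and $2^m\ge C(q+c)^3$. Suppose that an algorithm with at most $q$ coherent and $c$ classical evaluations estimates the mean of every $F:\{0,1\}^m\to[-1,1]^n$ with error $\epsilon$. Then*
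$$\epsilon=\Omega\left(\sqrt{\frac{n}{(n+q)(q+c)}}\right).$$
*For such $m$, the first bound of Result 2 is optimal up to a constant, and the first bound of Result 3 is optimal up to logarithmic factors.*

Suppose now that a classical evaluation costs $1$ and a coherent one costs $\rho\ge1$. For $n=1$ and $q\ge1$, Result 4 gives
$$\rho q+c\ge\sqrt{\rho q(q+c)}=\Omega(\sqrt\rho/\epsilon).$$
For $q=0$ it gives $c=\Omega(\epsilon^{-2})$. When $\rho\le\epsilon^{-2}$, Result 2 attains the first bound with $q=\Theta(1/(\epsilon\sqrt\rho))$ and $c=\Theta(\sqrt\rho/\epsilon)$.

**Corollary 1 (Optimal Cost).** *Let $\epsilon\le1/2$ and let $m$ be sufficiently large. The least cost $\rho q+c$ of estimating the mean of a black-box payoff in $[-1,1]$ with error $\epsilon$ is*
$$\Theta\big(\min\{\epsilon^{-2},\ \sqrt\rho/\epsilon\}\big).$$

Standard QAMC costs order $\rho/\epsilon$. The hybrid method thus pays only the square root of the overhead of coherent evaluation.

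## V. Application to the Deep Learning Approach

In the architecture of [2], one evaluation simulates one path. It makes $O(N)$ calls to $\mu$, $\sigma$, $f$ and the networks. If each Gaussian increment is computed from $n_{\mathrm{Gauss}}$ uniform bits, then $m=Nd\,n_{\mathrm{Gauss}}$, up to padding.

Suppose that $\mathbb Ef_p^4\le\lambda_4^4$. By Result 2, the loss of the discretised scheme can be estimated with error $\tilde O(\lambda_4/\sqrt{qc})$ for any $1\le q\le c$.

For the gradient we adopt the conventions of [1]: a network has $n=d^2$ parameters, and $\|F(x)\|_\infty^2\le g_{\max}$ for all $x$. The table lists sufficient budgets for error $\epsilon$, omitting logarithmic factors.

| Coherent operation | Evaluations | Source |
|---|---|---|
| None | $c=g_{\max}/\epsilon^2$ | classical MC |
| Backpropagation | $q=d^2\sqrt{g_{\max}}/\epsilon$ | [1] |
| Backpropagation | $q=d\sqrt{g_{\max}}/\epsilon$ | [8] |
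| Forward pass, $v$ quantum | $q=d^{2.5}\sqrt{g_{\max}}/\epsilon$ | [1] |
| Forward pass, $v$ classical | $q=d^5g_{\max}^{1.5}/\epsilon^3$ | [1] |
| Forward pass, $v$ quantum | $qc=d^2g_{\max}/\epsilon^2$, with $d^2\le q\le c$ | Result 3 |
| Forward pass, $v$ classical | $qc=d^3g_{\max}/\epsilon^2$, with $d^3\le q\le c$ | Result 3 |

In the last two rows the classical evaluations use backpropagation. At $q=c$, the option with classical directions costs $\tilde O(d^{1.5}\sqrt{g_{\max}}/\epsilon)$. In its range of validity, this is below every quantum bound listed in [1].

## VI. Discussion

We have determined how coherent and classical evaluations combine in the estimation of a bounded mean. For $q\le c$, the coherent evaluations multiply the effective number of classical samples by order $q$, and no black-box algorithm does better. For $n\le q$ bounded entries, the factor is $q/n$ up to logarithms. In the cost model of Corollary 1, standard QAMC overtakes classical sampling only after order $\rho$ coherent evaluations. The hybrid method does so after a constant number.

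There are several limitations. The circuits are assumed to be fault-tolerant, and we have not optimised constants. Each coherent evaluation is accompanied by decoding, which belongs in $\rho$ and may dominate when the payoff is cheap. The payoff must be a classical function of random bits, so that both machines can evaluate it at the same points. As in [1], our guarantees concern the loss and its gradient, and do not imply that training converges to the solution of the PDE.

We leave open whether the factor $n^{3/4}$ for classical directions is necessary, and which rate is optimal under moment bounds of order between two and four.

## Appendix A: Quantum Computational Model

We use circuits of arbitrary one- and two-qubit gates, with measurements, resets and classical control. Numbers are stored in fixed point with $O(m)$ bits, and as in [1] we treat the evaluations as exact.

A *coherent evaluation* applies $|x\rangle|y\rangle\mapsto|x\rangle|y\oplus F(x)\rangle$, or its analogue for $v\cdot F(x)$. A *classical evaluation* returns $F(x)$ for a classical string $x$. The choice of the next operation may depend on all earlier outcomes, provided that every run respects the budgets $q$ and $c$.

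A unitary *block-encodes* an operator $A$ if $A$ is the block in which the ancillas start and end in $|0\rangle$. Errors of states are measured in the Euclidean norm, which also bounds the change in any outcome probability.

## Appendix B: Classical and Quantum Methods

**Lemma 1 (Hamiltonian Simulation [22,23]).** *Let $A$ be Hermitian, and let $U$ block-encode $A/\Lambda$ with $a$ ancillas. For $0<\delta<1/2$, there is a circuit that maps every unit vector $|0\rangle|\psi\rangle$ to within $\delta$ of $|0\rangle e^{iA}|\psi\rangle$. It uses $U$ and $U^\dagger$, possibly controlled, $O(\Lambda+\log(1/\delta))$ times, with $O(a+1)$ further gates per use.*

This form follows from a block-encoding of $e^{iA}$ with accuracy $\delta^2/2$.

**Lemma 2 (Phase Estimation [3]).** *Apply the inverse Fourier transform to $R^{-1/2}\sum_{v=0}^{R-1}e^{2\pi i\varphi v}|v\rangle$, measure, and divide the outcome by $R$. For every integer $t\ge2$, the result is within $t/R$ of $\varphi$ modulo one with probability at least $1-1/(2(t-1))$.*

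Shifting the range of $v$ changes only a global phase.

**Lemma 3 (Syndrome Decoding [24,25]).** *Given a vector in $\mathbb F^{2k+2}$, a deterministic algorithm finds the nonzero entries of the unique $\xi\in\mathbb F^b$ with $|\xi|\le k$ and that syndrome, or reports that none exists, in time $\mathrm{poly}(k,m)$.*

The Berlekamp–Massey algorithm gives the polynomial whose roots are the $\gamma_j$ with $\xi_j\neq0$. In characteristic two, Berlekamp's algorithm finds these roots in deterministic polynomial time. One then solves a Vandermonde system and checks the answer. No step enumerates the $b$ positions.

**Lemma 4 (QAMC with Bounded Variance [4]).** *If $\mathrm{sd}(F)\le\varsigma$ and $T\ge1$, then $\bar F$ can be estimated with error $\varsigma/T$ using $O(T\,\mathrm{polylog}(2T))$ coherent evaluations.*

This algorithm consists of amplitude estimation and arithmetic, with $\mathrm{poly}(m,\log 2T)$ further gates per evaluation.
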